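\documentclass{elsart}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\begin{document}


\begin{frontmatter}

\title{A short proof of stability for the retrial recursion with stationary ergodic input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kernane (2008) states that a single server queue with Poisson arrivals, linear retrial policy and stationary ergodic service times is strong coupling convergent when the load is below one, and unstable when it is above one. His proof treats the residual retrial times as a stationary ergodic input, whose minimum tends to zero as the orbit grows. Under these assumptions we prove the theorem from monotonicity and Birkhoff's theorem alone, without renovating events. If instead each customer keeps his own renewal clock, we show that the stability statement is false in general, and that it holds when the retrial times have a density and a finite second moment. No moment of lower order suffices.
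\end{abstract}

\end{frontmatter}

\section*{Introduction}

In a retrial queue, a customer who cannot be served on arrival waits in an orbit and tries again later, so the server may be idle while customers are waiting. Under the linear policy every customer retries on his own, and a large orbit should leave the server little idle time. One therefore expects the usual stability condition $\rho<1$, where the load $\rho$ is the arrival rate times the mean service time.

For stationary ergodic service times and exponential retrials, stability was established by Altman and Borovkov (1997), whose method Kernane and A\"{\i}ssani (2006) carried over to other policies. For independent service times and various classes of non-exponential retrials, see Liang and Kulkarni (1993a), Koba and Kovalenko (2004), and the regenerative proofs of Morozov and Nekrasova (2019) and Nekrasova (2022). Liang and Kulkarni also showed that $\rho<1$ is not sufficient when the arrival and retrial laws are both arbitrary. The closest work is Kernane (2008). Its main result, Theorem 1, concerns Poisson arrivals, general retrial times and stationary ergodic service times. It asserts strong coupling convergence to a unique stationary ergodic regime if $\rho<1$, and divergence if $\rho>1$. The proof builds a truncated majorant, takes renovating events for it from Borovkov (1998), transfers them to the orbit size following Altman and Borovkov, and applies Borovkov's ergodic theorem.

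Our purpose is to give a simpler proof. The theorem has two readings, which must be kept apart. Kernane's proof concerns a recursion in which the residual retrial times belong to the stationary ergodic input. For this recursion we prove the whole statement, with no moment condition on the retrials. His verbal description of the model, however, gives each customer a renewal clock, and the residual times then belong to the state. \emph{In this second reading the statement is false}, even with finite mean retrial times. We give a counterexample, and we prove the statement under the one additional assumption of a finite second moment.

The method is the backward scheme of Loynes (1962), with its classical one-step comparison of expectations (see Baccelli and Br\'{e}maud, 2003, Chapter 2). It applies because the retrial mechanism reduces to a random threshold, which makes each step monotone and non-expansive. Monotonicity properties of retrial queues were studied earlier by Liang and Kulkarni (1993b). Section 1 contains the complete short proof. Section 2 notes that it also covers the recursions for the constant and control policies. Section 3, which is not needed for the first two, treats renewal clocks.

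\section{Linear Retrial Policy}

Customers arrive in a Poisson stream of rate $\lambda$. The service times $\{\sigma_n\}$ are stationary and ergodic with $0<\mathbb{E}\sigma_0<\infty$, and $\rho=\lambda\mathbb{E}\sigma_0$. \emph{Cycle} $n$ consists of an idle period followed by the service $\sigma_n$, during which $N_n$ new customers join the orbit. At the start of the cycle, let $Q_n$ be the orbit size, $\gamma_n$ the time to the next external arrival, and $\pi_1(n),\dots,\pi_{Q_n}(n)$ the residual retrial times. Kernane's recursion is
\begin{equation}
Q_{n+1}=Q_n+N_n-\mathbb{I}\Big\{\min_{1\le i\le Q_n}\pi_i(n)<\gamma_n\Big\}, \label{rec}
\end{equation}
where $\min\emptyset=\infty$. Here $\pi(n)=(\pi_i(n))_{i\ge1}$ is a sequence of finite nonnegative random variables, and the assumptions are as follows.

\begin{itemize}
\item[(A)] The input $(\sigma_n,\pi(n),\gamma_n,N_n)_{n\in\mathbb{Z}}$ is stationary and ergodic. Given $\sigma_n$, $\pi(n)$ and the input of all earlier cycles, $\gamma_n$ and $N_n$ are independent, $\gamma_n$ is exponential with rate $\lambda$, and $N_n$ is Poisson with mean $\lambda\sigma_n$.
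\item[(B)] $\inf_i\pi_i(0)=0$ a.s.
\end{itemize}

These make explicit the setting of Kernane's proof. The first part of (A) is the stationary framework in which he places the driving sequence, and the second expresses that arrivals are Poisson. Condition (B) is equivalent to his relation $\lim_{C\to\infty}\mathbb{P}(\pi_1(n)\ge t,\dots,\pi_C(n)\ge t)=0$ for $t>0$. He also uses independence of the $\pi_i(n)$, which we do not need. Both conditions hold if the $\pi_i(n)$ are drawn afresh and independently from any law that charges every neighbourhood of $0$. For exponential retrials this describes the queue exactly.

Write $Q_n^k(x)$, $n\ge k$, for the solution of (\ref{rec}) that equals $x\in\mathbb{Z}_+$ at index $k$. \emph{Strong coupling convergence} to a stationary solution $\{Z_n\}$ means that for each $x$ there is an a.s.\ finite $\nu\ge0$ such that
\[
Q_n^k(x)=Z_n\qquad\text{for all }k\le0\text{ and }n\ge\nu .
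\]

\begin{thm}\label{main}
Assume (A) and (B). If $\rho<1$, then $\{Q_n\}$ is strong coupling convergent to a stationary ergodic solution of (\ref{rec}), and the stationary solution is unique. If $\rho>1$, then $Q_n\to\infty$ a.s.
\end{thm}

\begin{pf}
Let $K_n=\min\{i\ge1:\pi_i(n)<\gamma_n\}$, which is finite by (B). Then (\ref{rec}) reads $Q_{n+1}=f_n(Q_n)$, where
\begin{equation}
f_n(x)=x+N_n-\mathbb{I}\{x\ge K_n\},\qquad f_n(x+1)-f_n(x)\in\{0,1\}. \label{map}
\end{equation}
If $\rho>1$, then $Q_n\ge\sum_{j=0}^{n-1}(N_j-1)\to\infty$ by Birkhoff's theorem. Now let $\rho<1$.

\emph{A stationary solution.} Since the $f_n$ are nondecreasing, $Q_n^k(0)$ increases to a limit $Z_n\le\infty$ as $k\downarrow-\infty$. This limit is a fixed function of the input before cycle $n$, so $\{Z_n\}$ is stationary and ergodic. Each $Q_n^k(0)$ is integrable, and stationarity gives
\begin{equation}
0\le\mathbb{E}Q_0^{k-1}(0)-\mathbb{E}Q_0^k(0)=\mathbb{E}\big[Q_1^k(0)-Q_0^k(0)\big]=\rho-\mathbb{P}\big(Q_0^k(0)\ge K_0\big). \label{bal}
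\end{equation}
Letting $k\to-\infty$, we get $\mathbb{P}(Z_0=\infty)\le\rho<1$. By (\ref{map}) the event $\{Z_0=\infty\}$ is shift invariant, so it has probability $0$. A finite limit of integers is attained, hence $Z_{n+1}=f_n(Z_n)$.

\emph{Its zeros.} Let $z$ be the least integer with $\mathbb{P}(Z_0=z)>0$. By (A),
\[
\mathbb{P}(Z_0=z,\ K_0=1,\ N_0=0)=\mathbb{E}\big[\mathbb{I}\{Z_0=z\}\,e^{-\lambda(\pi_1(0)+\sigma_0)}\big]>0 .
\]
On this event $Z_1=(z-1)^+$, so minimality forces $z=0$. Call $n$ \emph{marked} if $Z_n=0$ and $K_n=1$. By ergodicity there are infinitely many marked indices in both directions. Let $t_0<t_1<\cdots$ be the nonnegative ones.

\emph{Coupling.} Let $k\le0$ and $d_n=Q_n^k(x)-Z_n$, so that $d_k\le x$. By (\ref{map}), each step leaves $d_n$ unchanged or moves it one unit towards $0$. At a marked $n$ we have $d_n\ge0$ and $d_{n+1}=(d_n-1)^+$. Therefore
\begin{equation}
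Q_n^k(x)=Z_n\qquad\text{for all }k\le0\text{ and }n\ge t_x, \label{couple}
\end{equation}
which is strong coupling convergence.

In particular, every solution $\{Y_n\}$ eventually equals $\{Z_n\}$. If it is stationary, it thus has the same law as $\{Z_n\}$. If it is jointly stationary with the input, then $\mathbb{P}(Y_0\ne Z_0)=\lim_n\mathbb{P}(Y_n\ne Z_n)=0$. \qed
\end{pf}

\section{Constant and Control Retrial Policies}

Condition (B) serves only to make the critical load equal to one.

\begin{thm}\label{kappa}
Assume (A), and let $\kappa=\mathbb{E}\exp(-\lambda\inf_i\pi_i(0))$. The two conclusions of Theorem \ref{main} hold for $\rho<\kappa$ and $\rho>\kappa$ respectively.
\end{thm}

\begin{pf}
Now $K_n$ may be infinite, and $\mathbb{P}(K_0<\infty)=\kappa$. If $Z_0=\infty$ a.s., then (\ref{bal}) gives $\kappa\le\rho$. So for $\rho<\kappa$ the limit $Z_0$ is a.s.\ finite, and the rest of the proof is unchanged. For $\rho>\kappa$, apply Birkhoff's theorem to $Q_n\ge\sum_{j=0}^{n-1}(N_j-\mathbb{I}\{K_j<\infty\})$. \qed
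\end{pf}

Let $r$ denote a retrial time, $R$ its law and $r^*$ its Laplace transform. When the orbit has a single clock, $\pi_i(n)$ does not depend on $i$. Under the control policy it is a fresh copy of $r$ in each cycle, so (A) holds and $\kappa=r^*(\lambda)$. For the constant policy, Kernane treats it as a stationary input with density $\mathbb{P}(r>t)/\mathbb{E}r$. Under (A) and this assumption, $\kappa=(1-r^*(\lambda))/(\lambda\mathbb{E}r)$. These are the thresholds of his Theorems 2 and 3. (His recursions for these two policies subtract the indicator even when $Q_n=0$, whereas in (\ref{rec}) an empty orbit makes no retrial.)

\section{Linear Retrial Policy with Renewal Clocks}

Suppose now that each failed attempt is repeated after an independent time of law $R$, and that $R$ has a density. The state $X_n$ at the start of cycle $n$ is the finite multiset of residual retrial times, and the orbit size is $|X_n|$.

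We realize this queue as a recursion. Take exponential variables $\gamma_n$ and Poisson processes $\Pi_n$ of rate $\lambda$, and variables $r_{n,i}$, $i\ge1$, of law $R$, all independent of each other and of the service times. Together with $\{\sigma_n\}$ they form a stationary ergodic input. In cycle $n$ the server idles for the time $\min(\gamma_n,\min X_n)$. It then takes an orbit customer of least residual time if $\min X_n<\gamma_n$, and a new customer otherwise. During the service, $N_n=\Pi_n(0,\sigma_n]$ customers arrive, at the points of $\Pi_n$. All further attempts in the closed service interval, first or repeated, are \emph{failures}. The $i$th failure in chronological order is repeated after the time $r_{n,i}$.

The retrial intervals of one customer are disjoint. Hence, if cycle $n$ has at least $a$ failures,
\begin{equation}
\sum_{i\le a}\min(r_{n,i},1)\le|X_{n+1}|\,(\sigma_n+1). \label{pack}
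\end{equation}
In particular, each cycle has a.s.\ finitely many failures.

\subsection{Pareto retrial times}

A service of length $s$ brings about $s$ customers, who fail about $s^2$ times before it ends. Each failure may send a customer away for a very long time. This is the mechanism of the counterexample.

\begin{thm}\label{counter}
Let $1<\alpha<2$ and $\mathbb{P}(r>t)=(1+t)^{-\alpha}$, and let the service times be i.i.d.\ with $\mathbb{P}(\sigma_0>t)=(1+t)^{-2/\alpha}$. Both laws have finite mean. Nevertheless, for every $\lambda>0$, the queue started empty satisfies $|X_n|\to\infty$ in probability.
\end{thm}

\begin{pf}
In this proof only, attach to each point of each $\Pi_n$ its own i.i.d.\ retrial times $r_1,r_2,\dots$. This does not change the law of the queue. Fix $C>\mathbb{E}\sigma_0+1/\lambda$ with $C\ge1$. For $j\ge1$ put $h=j^{\alpha/2}\le Cj$. Let $E_j$ be the event that $\sigma_{-j}>2h$ and that some customer arriving in the first $h$ time units of this service has
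\[
r_1+\dots+r_l\le h\quad\text{and}\quad r_{l+1}>Cj\qquad\text{for some }l\ge0 .
\]
For one customer these cases are disjoint in $l$, and $\sum_{l\ge0}\mathbb{P}(r_1+\dots+r_l\le h)\ge h/\mathbb{E}r$ by Wald's identity. So, given $\sigma_{-j}>2h$, the number of such customers is Poisson with mean at least
\[
\frac{\lambda h^2(1+Cj)^{-\alpha}}{\mathbb{E}r}\ge\frac{\lambda(1+C)^{-\alpha}}{\mathbb{E}r}.
\]
Since $\mathbb{P}(\sigma_{-j}>2h)\ge3^{-2/\alpha}/j$, we have $\sum_j\mathbb{P}(E_j)=\infty$. The $E_j$ are independent, so a.s.\ infinitely many occur.

Start the queue empty at an index $k\le-j$. Cycles $-j,\dots,-1$ last at most $\sum_{i=-j}^{-1}(\sigma_i+\gamma_i)$, which is a.s.\ below $Cj$ for all large $j$. For such $j$, the customer supplied by $E_j$ is still in orbit at the start of cycle $0$. Hence $|X_0|\to\infty$ a.s.\ as $k\to-\infty$, and stationarity of the input gives the claim. \qed
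\end{pf}

Given $p<2$, we may take $\alpha>p$, and then $\mathbb{E}r^p<\infty$. So the order of the moment in the next theorem cannot be lowered.

\subsection{Retrial times with a finite second moment}

\begin{thm}\label{clocks}
Let $R$ have a density. If $\rho<1$ and $\mathbb{E}r^2<\infty$, then from every initial state $\{X_n\}$, and with it the orbit size, is strong coupling convergent to a unique stationary ergodic regime. If $\rho>1$, then $|X_n|\to\infty$ a.s.
\end{thm}

Like Altman and Borovkov (1997), we use a majorant; ours is an instance of (\ref{rec}). Fix an integer $c\ge1$. A \emph{path} is a trajectory of the queue started, at any index, with at most $c$ customers whose residual times are at most $c$. All paths use the same input. With $\sup\emptyset=0$, put
\[
\bar\pi_i(n)=\sup\{\min X_n:\ X\text{ is a path started at some }k\le n,\ |X_n|\ge i\}.
\]
This is nonincreasing in $i$ and is a fixed function of the input before cycle $n$. As a supremum over a Borel family, it is measurable on the completed probability space.

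\begin{lem}\label{env}
If $R$ has a density and $\mathbb{E}r^2<\infty$, then a.s.\ $\bar\pi_1(0)<\infty$ and $\lim_{i\to\infty}\bar\pi_i(0)=0$.
\end{lem}

\begin{pf}
\emph{Step 1: the number of failures.} Let $\mu=\mathbb{E}\min(r,1)$ and $a_j=\lceil2j(\sigma_{-j}+1)/\mu\rceil$ for $j\ge1$, and let $q\ge1$ be an integer. The orbit loses at most one customer per cycle, so $|X_0|\le q$ implies $|X_{-j+1}|\le q+j-1\le qj$. If such a path has at least $qa_j$ failures in cycle $-j$, then (\ref{pack}) gives
\[
\sum_{i\le qa_j}\min(r_{-j,i},1)\le\mu qa_j/2 .
\]
This event does not involve the path. By Hoeffding's inequality, given the service times, its probability is at most $e^{-\mu^2qa_j/2}\le e^{-\mu qj}$, which is summable over $(q,j)$. Hence, a.s.:
\begin{itemize}
\item[(a)] for all large $q$ and all $j\ge1$, every path with $|X_0|\le q$ has fewer than $qa_j$ failures in cycle $-j$.
\end{itemize}

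\emph{Step 2: many customers have failed recently.} Let $\delta=\mathbb{E}\sigma_0/2$. Since $\mathbb{E}a_j=O(j)$ and $\mathbb{E}r^2<\infty$, the series $\sum_ja_j\mathbb{P}(r>\delta j)$ has finite mean. By this and Birkhoff's theorem, there is an a.s.\ finite $m\ge1$, depending only on the service times, such that
\[
\sum_{j>m}a_j\mathbb{P}(r>\delta j)<\frac12,\qquad\sigma_{-j+1}+\dots+\sigma_{-1}>\delta j\quad\text{for all }j>m .
\]
Let $D_q=\{(j,i):j>m,\ i\le qa_j,\ r_{-j,i}>\delta j\}$. Given the service times, $|D_q|$ is a random walk in $q$ whose i.i.d.\ steps have mean below $1/2$. So a.s.\ $|D_q|<q/2$ for all large $q$.

Take $q$ large and a path with $|X_0|\le q$. At most $c$ customers of $X_0$ have not failed since the path started, and their residual times are at most $c$. By (a), every other customer is waiting out a time $r_{-j,i}$ with $i\le qa_j$. If $j>m$, this time covers the services $-j+1,\dots,-1$, so $(j,i)\in D_q$. Thus fewer than $q/2$ customers have $j>m$, and only finitely many pairs $(j,i)$ can occur at all. We obtain, a.s.:
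\begin{itemize}
\item[(b)] for all large $q$, every path with $|X_0|=q$ has at least $q/2-c$ failures in cycles $-m,\dots,-1$;
\item[(c)] for each $q$, the entries of $X_0$ are bounded uniformly over the paths with $|X_0|\le q$.
\end{itemize}
By stationarity, (b) holds at every index $n$, with some $m_n$ in place of $m$. By (c), it remains only to prove that $\bar\pi_i(0)\to0$.

\emph{Step 3: the attempts spread out.} Fix an outcome for which the above holds, $\sum_{n<0}\sigma_n=\infty$, and the Glivenko--Cantelli theorem holds for every sequence $(r_{n,i})_{i\ge1}$. Suppose that $\lim_i\bar\pi_i(0)>\varepsilon>0$. Then there is a sequence of paths along which $q=|X_0|\to\infty$ and $\min X_0>\varepsilon$. Since $|X_n|\ge q-N_n-\dots-N_{-1}$, their starting indices tend to $-\infty$, and $|X_n|\ge q-O(1)$ for each fixed $n<0$.

On each path put the origin of time at the start of cycle $0$. Cycle $n<0$ then starts in the interval
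\begin{equation}
\Big[-\sum_{j=n}^{-1}(\sigma_j+\gamma_j),\ -\sum_{j=n}^{-1}\sigma_j\Big], \label{window}
\end{equation}
which is the same for all paths. The \emph{attempts} of a path are those made before cycle $0$, together with the pending ones listed in $X_0$. Call $t\in\mathbb{R}$ \emph{heavy} if it has no neighbourhood in which the number of attempts is $o(q)$ along our sequence. No point of $(0,\varepsilon)$ is heavy.

There are arbitrarily negative heavy points. Indeed, for fixed $n<0$ and large $q$, (b) gives at least $q/3$ attempts in cycles $n-m_n,\dots,n-1$. By (\ref{window}) they lie in a fixed compact interval with right end $-\sum_{j=n}^{-1}\sigma_j$. By compactness, this interval contains a heavy point.

Next, if $t\le0$ is heavy and $u$ is in the support of $R$, then $t+u$ is heavy. To see this, let $0<h<\varepsilon$ and $p=\mathbb{P}(|r-u|<h)>0$. The attempts in $(t-h,t+h)$ are not pending, and by (\ref{window}) they belong to a fixed finite set of cycles. Each cycle has just one successful attempt. So there are $j\ge1$ and $\beta>0$ such that, along a subsequence, cycle $-j$ has at least $\beta q$ failures in $(t-h,t+h)$. These failures carry consecutive indices, which by (a) are at most $qa_j$. Moreover,
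\[
\#\{i\le l:|r_{-j,i}-u|<h\}=pl+o(q)\qquad\text{uniformly in }l\le qa_j .
\]
Thus at least $p\beta q-o(q)$ of these failures are followed by an attempt within $2h$ of $t+u$. As $h$ is arbitrarily small, $t+u$ is heavy.

We finish with a device familiar from the proof of the renewal theorem in Feller (1971). Since $R$ has a density, its support contains points $0<u<v<u+\varepsilon$. The sums $iu+(l-i)v$, $0\le i\le l$, cross $[lu,lv]$ in steps shorter than $\varepsilon$, and these intervals overlap for large $l$. Hence, for a sufficiently negative heavy $t$, adding some such sum to $t$ gives a point of $(0,\varepsilon)$. Add the terms one at a time. The first positive value obtained is heavy and lies in $(0,\varepsilon)$, a contradiction. \qed
\end{pf}

\begin{pf*}{Proof of Theorem \ref{clocks}.}
For $\rho>1$, use $|X_n|\ge\sum_{j=0}^{n-1}(N_j-1)$. Let $\rho<1$. By Lemma \ref{env}, and because $\bar\pi(n)$ depends only on earlier cycles, (A) and (B) hold with $\pi=\bar\pi$. Take $K_n$, $f_n$ and the marked indices from the proof of Theorem \ref{main}. On any path, $|X_n|\ge K_n$ implies $\min X_n\le\bar\pi_{K_n}(n)<\gamma_n$. Hence $|X_{n+1}|\le f_n(|X_n|)$, and a path started at $k$ satisfies $|X_n|\le Q_n^k(c)$.

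By (\ref{couple}) and its shifts, all paths started at or before a marked index are empty at the $c$th marked index after it, and they coincide from then on. The marked indices are unbounded below, so for each $n$ all paths started early enough have the same state $\widetilde X_n$. This is the limit of the trajectories started empty at $k\to-\infty$. It therefore does not depend on $c$, and $\{\widetilde X_n\}$ is a stationary ergodic trajectory of the queue. Every path started at $k\le0$ equals $\widetilde X_n$ for $n\ge t_c$. Every initial state is covered by some $c$, so strong coupling convergence follows, and uniqueness follows as in Theorem \ref{main}. \qed
\end{pf*}

\begin{rem}
Theorem \ref{counter} does not contradict Theorem \ref{main}. With renewal clocks, (\ref{rec}) is still a true identity, but the residual times depend on the history of the orbit and need not form an input satisfying (A) and (B). This is the point at which the argument of Kernane (2008) ceases to apply to that queue.
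\end{rem}

\begin{rem}
We make no claim at the critical load. Nor do we characterize the pairs of service and retrial laws for which the queue of Section 3 is stable when $\mathbb{E}r^2=\infty$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{AB} Altman, E., Borovkov, A.A., 1997. On the stability of retrial queues. Queueing Systems 26, 343--363.

\bibitem{BB} Baccelli, F., Br\'{e}maud, P., 2003. Elements of Queueing Theory, 2nd ed. Springer, Berlin.

\bibitem{B} Borovkov, A.A., 1998. Ergodicity and Stability of Stochastic Processes. Wiley, Chichester.

\bibitem{F} Feller, W., 1971. An Introduction to Probability Theory and Its Applications, Vol.\ II, 2nd ed. Wiley, New York.

\bibitem{K} Kernane, T., 2008. Conditions for stability and instability of retrial queueing systems with general retrial times. arXiv:0802.1812.

\bibitem{KA} Kernane, T., A\"{\i}ssani, A., 2006. Stability of retrial queues with versatile retrial policy. J. Appl. Math. Stoch. Anal., Article ID 54359.

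\bibitem{KK} Koba, E.V., Kovalenko, I.N., 2004. Paper on the ergodicity of an M/G/1 retrial system with non-lattice retrial times, as cited in Kernane (2008).

\bibitem{LKa} Liang, H.M., Kulkarni, V.G., 1993a. Stability condition for a single-server retrial queue. Adv. Appl. Probab. 25, 690--701.

\bibitem{LKb} Liang, H.M., Kulkarni, V.G., 1993b. Monotonicity properties of single-server retrial queues. Stochastic Models 9, 373--400.

\bibitem{L} Loynes, R.M., 1962. The stability of a queue with non-independent inter-arrival and service times. Proc. Cambridge Philos. Soc. 58, 497--520.

\bibitem{MN} Morozov, E., Nekrasova, R., 2019. Stability conditions of a multiclass system with NBU retrials. In: Queueing Theory and Network Applications. Springer, Cham.

\bibitem{N} Nekrasova, R., 2022. Sufficient stability conditions for a multi-orbit retrial system with general retrials under classical retrial policy. In: Distributed Computer and Communication Networks. Springer, Cham. doi:10.1007/978-3-030-97110-6\_19.

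\end{thebibliography}

\end{document}
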